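# Gaussian RBF Kernels on Closed Manifolds: The Optimal Distortion Is π/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian RBF kernel of a distance is positive definite at every bandwidth exactly when the distance comes from a Hilbert space. No geodesic distance on a closed manifold does, so one has to use an approximation. We determine how good this approximation can be when the Riemannian metric may also be chosen. Every closed connected smooth manifold, of any dimension, embeds smoothly in a Euclidean space so that geodesic distances exceed Euclidean distances by a factor of at most $\pi/2+\varepsilon$. With a lower bound of Gromov, this shows that the least distortion of every closed manifold that is not simply connected is exactly $\pi/2$. The embedding is built from the feature map of a modified Gaussian kernel, whose amplitude and bandwidth vary along a Morse function.

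## 1 Introduction

Kernel methods for manifold-valued data need a positive definite kernel that reflects the geometry of the manifold. Jayasumana, Hartley, Salzmann, Li and Harandi [1] showed that the geodesic Gaussian kernel $\exp(-\gamma d_g^2)$ of a complete Riemannian manifold is positive definite for all $\gamma>0$ only if the manifold is isometric to a Euclidean space. On positive definite matrices, they meet this condition by choosing the log-Euclidean metric. On a closed manifold no metric meets it, and they suggest looking for a distance that is close to the geodesic one and still gives a valid kernel.

Their example is the projection distance $d_P$ on the Grassmann manifold. Since $\sin\theta\le\theta\le\frac\pi2\sin\theta$ for every principal angle $\theta$, it satisfies
$$d_P\le d_g\le \tfrac{\pi}{2}\,d_P .$$
This example relies on symmetry. One might expect the best factor to grow with the dimension or with the complexity of the fundamental group.

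In this paper we show that it does not. Every closed manifold has a Riemannian metric, and a distance with positive definite Gaussian kernels, that agree up to a factor $\pi/2+\varepsilon$. Unless the manifold is simply connected, no factor below $\pi/2$ is possible. Thus hyperbolic manifolds, lens spaces and the circle all have the same optimal constant.

The proof maps the level sets of a Morse function to spheres of rapidly growing radius in a Hilbert space, so that the manifold resembles a cone. At a small bandwidth, distant points of a level set have almost orthogonal feature vectors. They can therefore be joined through the apex at a cost of about $\sqrt2<\pi/2$, whatever the topology of the level set. The remaining work concerns the critical points and the two ends.

## 2 Related Work

The link between Gaussian kernels and Hilbert space goes back to Schoenberg [2]. The obstruction for geodesic distances was also found by Feragen, Lauze and Hauberg [3], and Da Costa et al. [4] study a single bandwidth on symmetric spaces. If the Riemannian metric is prescribed, there is no universal approximation factor, even for flat tori [5].

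Gromov [6, §9], [7, §1.14] studied the least distortion with which a space can be embedded in a Euclidean space. He proved the lower bound $\pi/2$ for spaces that are not simply connected, and observed that the 2-sphere can do better. For knots in a fixed isotopy class, the least distortion can be arbitrarily large [8], [9].

The closest earlier result is due to Baader, Studer and Züst [10, Prop. 1]. They showed that the infimum is $\pi/2$ for orientable surfaces of positive genus in $\mathbb R^3$. We reuse their chain of thin tori in Lemma 5.4. In dimensions three and higher, we know of no earlier determination beyond special examples such as tori and Grassmann manifolds.

Two other ingredients have precedents. Homogeneous extension of an embedding to a cone is a standard device; see, for example, [11]. A spherical spectral measure, which we use to reduce the curvature of a feature map, also underlies Gromov's tori of small normal curvature [12]. We use elementary Morse theory as in [13].

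## 3 The Distortion of a Manifold

Manifolds are smooth, connected and of positive dimension. Closed means compact and without boundary. Throughout, $D=\pi/2$.

For a subset $X$ of a Hilbert space, let $d_X(x,y)$ be the infimum of the lengths of paths in $X$ from $x$ to $y$. The *distortion* of $X$ is
$$\delta(X)=\sup_{x\ne y}\frac{d_X(x,y)}{|x-y|}.$$

A distance is *Hilbertian* if it has the form $d(x,y)=|\psi(x)-\psi(y)|$ for a map $\psi$ into a Hilbert space. This holds if and only if $\exp(-\gamma d^2)$ is positive definite for all $\gamma>0$ [1, Thm. 6.1].

**Definition 3.1.** For a closed manifold $M$, let $\Delta(M)$ be the infimum of the numbers $C$ for which $M$ has a Riemannian metric $g$ and a Hilbertian distance $d$ with $d\le d_g\le Cd$.

Every smooth embedding $\psi$ gives $\Delta(M)\le\delta(\psi(M))$. We recall the lower bound with its short proof.

**Theorem 3.2 (Gromov).** *If $M$ is closed and not simply connected, then $\Delta(M)\ge\pi/2$.*

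*Proof.* Suppose $d\le d_g\le Cd$. Scale so that a shortest noncontractible loop has length $2\pi$. Its opposite points are at geodesic distance $\pi$, since a shortcut would produce a shorter noncontractible loop. The image of the loop in Hilbert space is a 1-Lipschitz periodic curve $\psi(s)$. If $a_j$ are its Fourier coefficients, then
$$\frac1{2\pi}\int_0^{2\pi}|\psi(s+\pi)-\psi(s)|^2ds=4\sum_{j\text{ odd}}|a_j|^2\le4\sum_j j^2|a_j|^2\le4 .$$
Some opposite pair therefore has $d\le2$, and so $C\ge\pi/2$. ∎

## 4 Hilbert Space Embedding of Cones

On $\mathbb R^4\times\mathbb R^m$, define the norm
$$\|(x,w)\|_*^2=D^2|x|^2+2|w|^2 .$$
It satisfies $\sqrt2|z|\le\|z\|_*\le D|z|$. We use it only to state bounds; lengths are always measured with $|\cdot|$.

Let $\xi$ be a random vector with two independent components, the first uniform on the sphere of radius 2 in $\mathbb R^4$ and the second standard Gaussian in $\mathbb R^m$. Put $\Phi(z)=e^{i\langle\xi,z\rangle}\in L^2$, and regard $L^2$ as a real Hilbert space. Then $\Phi$ is a smooth map into the unit sphere. For $z-z'=(x,w)$, its kernel is
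$$k(z,z')=\kappa(|x|)\,e^{-|w|^2/2},\qquad \kappa(\rho)=\frac{J_1(2\rho)}{\rho}=\sum_{j\ge0}\frac{(-1)^j\rho^{2j}}{j!\,(j+1)!},$$
where $J_1$ is the Bessel function. Since $k=1-\frac12|z-z'|^2+O(|z-z'|^4)$, a curve $r\Phi(z)$ has squared length element
$$dr^2+r^2|dz|^2. \tag{1}$$
For the same reason, if $\tau=|(t,z)-(t',z')|$ is small, then
$$|e^t\Phi(z)-e^{t'}\Phi(z')|=(1+O(\tau))\,e^t\tau. \tag{2}$$

The distance in a cone between points at radii $r,r'$ and angle $\theta$ is
$$P(r,r',\theta)=\big((r-r')^2+2rr'(1-\cos\min\{\theta,\pi\})\big)^{1/2}.$$
If $\lambda\ge1$ and $\min\{\theta',\pi\}\le\lambda\theta$, concavity of the sine gives $P(r,r',\theta')\le\lambda P(r,r',\theta)$.

**Lemma 4.1.** *For all $r,r'\ge0$ and all $z,z'$,*
$$P(r,r',\|z-z'\|_*)\le D\,|r\Phi(z)-r'\Phi(z')|.$$
*In particular, $\Phi$ is injective.*

*Proof.* Put $b(s)=1-D^{-2}(1-\cos\min\{s,\pi\})$, so that $b\ge1-8/\pi^2>0.18$. Since
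$$|r\Phi(z)-r'\Phi(z')|^2=(r-r')^2+2rr'(1-k(z,z')),$$
it suffices to show that $k(z,z')\le b(\|z-z'\|_*)$.

First, $\kappa(\rho)\le b(D\rho)$. For $\rho\le2$, the Taylor bounds for the cosine give
$$b(D\rho)-\kappa(\rho)\ge\rho^4\left[\frac{D^2}{24}-\frac1{12}-\Big(\frac{D^4}{720}-\frac1{144}\Big)\rho^2-\frac{\rho^4}{2880}\right].$$
The bracket is at least $0.0194-0.0061-0.0056>0$. For $2\le\rho\le3.5$ we have $\kappa(\rho)\le0$, because the first two positive zeros of $J_1$ are $3.83\ldots$ and $7.01\ldots$. For $\rho\ge3.5$, the bound $|J_1|<0.6$ gives $\kappa(\rho)<0.18$.

Second, $b(s)e^{s^2/4}$ is nondecreasing. This is clear for $s\ge\pi$. For $0<s<\pi$ it amounts to
$$\frac{2\sin s}{s}-\cos s\le D^2-1=1.46\ldots$$
For $s\ge2$, the left side is at most $\sqrt{1+4/s^2}\le\sqrt2$. For $s\le2$, it is at most
$$1+\frac{s^2}6-\frac{s^4}{40}+\frac{s^6}{720}\le1+\frac{s^2}6-\frac{7s^4}{360}\le\frac{19}{14}.$$

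Together these facts give $b(\|(x,w)\|_*)\ge b(D|x|)e^{-|w|^2/2}\ge\kappa(|x|)e^{-|w|^2/2}$. ∎

The Bessel factor cannot be replaced by a Gaussian here: $e^{-\rho^2/2}>b(D\rho)$ for small $\rho>0$, because $D^2<3$. We will arrange that the full factor $D$ is needed in only four coordinate directions, whatever the dimension of the manifold.

## 5 Low-Distortion Building Blocks

We will repeatedly bound the distortion of a family of compact sets as a parameter tends to a limit. By compactness, it suffices to consider sequences of pairs of distinct points that converge to some $x,y$. We call the pairs *far* if $x\ne y$ and *near* if $x=y$.

For far pairs, an additive error $o(1)$ in the length is harmless. For near pairs, we may use any fixed chart whose differential at $x$ is an isometry. Such a chart changes distances and lengths near $x$ by a factor $1+o(1)$, and a path whose length is comparable to its chord stays near $x$.

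### 5.1 Rounding Creases

Suppose a closed manifold $X$ in a Hilbert space consists of finitely many compact smooth pieces, meeting in pairs along boundary components. We call these components *creases*. The angle at a crease is the angle between the two inward conormals.

**Lemma 5.1.** *Suppose all crease angles lie in $[\beta,\pi)$, where $\beta>0$. Suppose also that $d_X(x,y)\le\|x-y\|$ for a continuous norm with $\|z\|\ge|z|/\sin(\beta/2)$. For every $\lambda>1$, the creases can be rounded to give a smooth manifold $X'$ with $d_{X'}(x,y)\le\lambda\|x-y\|$.*

*Proof.* Let $c_1,c_2$ be unit-speed normal collars of a crease $S$ in the two adjacent pieces. The map
$$T(p,s_1,s_2)=c_1(p,s_1)+c_2(p,s_2)-p$$
is an embedding for small $s_1,s_2\ge0$. Near $S$, the set $X$ is the image of $S$ times the boundary of the quadrant. Within distance $\tau$ of the corner, replace this boundary by a smooth convex arc, and let $\tau\to0$.

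Paths between far pairs lengthen by $o(1)$. For near pairs at $p\in S$, the model is the orthogonal product of $T_pS$ with a plane curve whose tangent directions lie in an angle of at most $\pi-\beta$. Projection onto the bisector of that angle shows that the model has distortion at most $1/\sin(\beta/2)$. ∎

The lemma applies to $\|\cdot\|_*$ at right angles, and to $D|\cdot|$ at angles close to a right angle. The manifold $X'$ is diffeomorphic to the usual smooth gluing of the pieces.

### 5.2 Critical Points

Write $z=(u,v,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^{n-4}$, with $(u,v)$ as the $\mathbb R^4$ component. For any choice of signs, put
$$q(z)=|v|^2-|u|^2+Q(w),\qquad Q(w)=\tfrac18\sum_i\pm w_i^2 .$$
By the Morse lemma, every nondegenerate critical point of index between $2$ and $n-2$ has this form.

**Lemma 5.2.** *Any $z,z'$ are joined by a Lipschitz path $\zeta:[0,\pi/2]\to\mathbb R^n$ with*
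$$q(\zeta(\varphi))=q(z)\cos^2\varphi+q(z')\sin^2\varphi,\qquad \frac\pi2\int|\dot\zeta|^2\le\|z-z'\|_*^2 .$$
*In particular, its length is at most $\|z-z'\|_*$.*

*Moreover, let $\sigma(\varphi)$ be Lipschitz, with at most two intervals of monotonicity and with $|\sigma|\le\tau$. Then there is a path $\zeta_\sigma$ within $\sqrt\tau$ of $\zeta$ such that $q\circ\zeta_\sigma=q\circ\zeta+\sigma$. Its speed exceeds that of $\zeta$ by at most a nonnegative function with integral $O(\sqrt\tau)$.*

*Proof.* We first join two points $u=ae^{i\alpha}$ and $u'=a'e^{i(\alpha+\theta)}$ of the plane, where $|\theta|\le\pi$. If $aa'=0$, we choose $\theta=0$. Given $h\ge0$, use the radius $R$ and angular velocity $\omega$ defined by
$$R_0^2=a^2\cos^2\varphi+a'^2\sin^2\varphi,\qquad R^2=R_0^2+h^2\sin^2\varphi\cos^2\varphi,\qquad \omega=\frac{2\theta aa'}{\pi R_0^2},$$
with $\omega=0$ if $aa'=0$. When $aa'>0$ we have $\int R_0^{-2}=\pi/(2aa')$. Thus in all cases $\int\omega=\theta$ and $\frac\pi2\int R_0^2\omega^2=aa'\theta^2$.

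By Cauchy–Schwarz, $(a+a')\sin\varphi\cos\varphi\le R_0$. Hence $|\dot R_0|\le|a-a'|$ and $\dot R^2\le(a-a')^2+h^2$. Also $2aa'\sin\varphi\cos\varphi\le R_0^2$, so $R^2\omega^2\le R_0^2\omega^2+h^2$. Therefore
$$\frac\pi2\int(\dot R^2+R^2\omega^2)\le D^2(a-a')^2+aa'\theta^2+5h^2\le D^2|u-u'|^2+5h^2, \tag{3}$$
where the last step uses $|\theta|\le\pi|\sin(\theta/2)|$.

Now set $w(\varphi)=w\cos^2\varphi+w'\sin^2\varphi$. Then
$$Q(w(\varphi))=Q(w)\cos^2\varphi+Q(w')\sin^2\varphi-Q(w-w')\sin^2\varphi\cos^2\varphi.$$
Move $u$ and $v$ as above, taking $h^2$ to be the negative part of $Q(w-w')$ for $u$ and its positive part for $v$. This gives the identity for $q$. The energy bound follows from (3), since the total coefficient of $|w-w'|^2$ is at most $\pi^2/8+5/8<2$.

For the last assertion, keep the angles and $w$. Add the negative part $\sigma_-$ to $|u|^2$ and the positive part $\sigma_+$ to $|v|^2$. In each plane, the speed increases by at most $|(\sqrt{\sigma_\pm})'|+\sqrt\tau\,|\omega|$. This has integral $O(\sqrt\tau)$. ∎

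### 5.3 Handlebodies

For a manifold with boundary $A$ in a Euclidean space, define the *capped cylinder*
$$\widehat A=(A\times\{0\})\cup(\partial A\times[0,\infty)).$$
Call $A$ *$\lambda$-direct* if, for all $x,y\in A$, either $d_A(x,y)\le\lambda|x-y|$ or there are $x',y'\in\partial A$ with
$$d_A(x,x')+|x'-y'|+d_A(y',y)\le\lambda|x-y|.$$
A closed domain of full dimension is 1-direct, as one sees by following the segment from $x$ to $y$.

**Lemma 5.3.** *If $\lambda\ge1$, $A$ is $\lambda$-direct and $\delta(\partial A)\le\lambda D$, then*
$$d_{\widehat A}\big((x,s),(y,t)\big)\le\lambda^2\sqrt{D^2|x-y|^2+2(s-t)^2}.$$

*Proof.* If both points lie on the cylinder, use a product path. If both lie in $A\times\{0\}$, use directness and join $x'$ to $y'$ in $\partial A$.

Otherwise we may assume $s=0$ and $y\in\partial A$. Directness gives $x'\in\partial A$ such that $a=d_A(x,x')$ and $c=|x'-y|$ satisfy $a+c\le\lambda|x-y|$. Going through $(x',0)$ costs at most $\lambda(a+\sqrt{D^2c^2+t^2})$. Finally,
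$$\big(a+\sqrt{D^2c^2+t^2}\big)^2\le a^2+D^2c^2+t^2+2aDc+2at\le D^2(a+c)^2+2t^2 .\qquad∎$$

By a *handlebody* we mean a ball with at least one 1-handle attached. In each dimension $n\ge3$, it is determined up to diffeomorphism by the number of handles and its orientability.

**Lemma 5.4.** *Let $\lambda>1$.*

*(i) Every closed surface has a smooth embedding in a Euclidean space with distortion at most $\lambda D$.*

*(ii) Every handlebody $H$ of dimension $n\ge3$ has a smooth embedding in $\mathbb R^4\times\mathbb R^{n-3}$ such that*
$$d_{\partial H}(x,y)\le\lambda\|x-y\|_*\qquad\text{and}\qquad\delta(\widehat H)\le\lambda D.$$

*Proof.* **Step 1: a circle and a ray.** Take a circle of radius $R\in[\sqrt3/2,1]$ on a unit sphere centered at the origin. Let $x,p$ be points of the circle at arc distance $s\le\pi R$, with chord $c=2R\sin(s/2R)$. Then $|x-(1+t)p|^2=t^2+(1+t)c^2$. We claim that, for $h,t\ge0$,
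$$\big(\sqrt{s^2+h^2}+t\big)^2\le D^2\big(h^2+t^2+(1+t)c^2\big). \tag{4}$$

If $s\le\pi R/2$, then $2s^2\le D^2c^2$, and the left side is at most $2(s^2+h^2+t^2)$.

If $s\ge\pi R/2$, then $s^2\le D^2c^2$ and $2s\le D^2c^2$. The second inequality holds at both ends of this range, and hence throughout it by concavity of $c^2$. The left side of (4) is at most $s^2+2st+(h+t)^2$, which proves the claim.

**Step 2: a graph.** In $\mathbb R^2$, take one unit circle for each handle, with centers on a line at a large spacing $L$. Join consecutive circles by segments of that line, and call the result $\Gamma$.

Pairs at distance at least $L/3$ have ratio $1+O(1/L)$. Any other pair involves at most one circle. If just one of the two points lies on that circle, apply (4) with $h=0$. The other cases are immediate. Thus $\delta(\Gamma)\le D$.

**Step 3: dimension three.** Over a neighborhood of $\Gamma$, choose a smooth field of lines $\nu(p)$ in a second copy of $\mathbb R^2$. Make it constant near the segments, and give it a half-turn along each circle that represents a nonorientable handle. The 3-manifold
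$$V=\{(p,v):v\in\nu(p)\}\subset\mathbb R^4$$
has local coordinates $(p,s)\in\mathbb R^3$, where $s=\pm|v|$. They are isometric to first order along $s=0$.

For $0<\mu<\rho$, let $A\subset V$ consist of the points that, in these coordinates, lie within $\rho$ of a circle or within $\mu$ of a segment. This condition is invariant under $s\mapsto-s$. For small $\rho$, the set $A$ is a three-dimensional handlebody of the required type.

First let $Y_\rho$ be the union of the boundaries of the $\rho$-tubes and the parts of the segments outside them. Let $\rho\to0$. For far pairs, paths in $\Gamma$ lift to $Y_\rho$ with error $o(1)$. For near pairs, polar coordinates give the model of a round cylinder with a perpendicular ray, which has distortion at most $D$ by (4). Hence $\delta(Y_\rho)\le D+o(1)$.

Next fix $\rho$ and let $\mu\to0$. Far pairs in $\partial A$ are controlled by $Y_\rho$. For near pairs, the model is a plane, a round cylinder, or a plane with a round hole and a perpendicular half-cylinder attached. The last model is obtained by flattening the thick tube as a graph over its tangent plane. It has distortion at most $D$ by Lemma 5.3, applied to the exterior of a disc.

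Choose $\mu$ small in terms of $\rho$, and round the creases inside $V$ as in Lemma 5.1. We obtain smooth handlebodies $A_\rho$ with $\delta(\partial A_\rho)\le D+o(1)$.

**Step 4: surfaces.** The surfaces $\partial A_\rho$ and the round sphere include every closed surface of even Euler characteristic.

The Veronese map $x\mapsto\sqrt{3/2}\,(xx^T-I/3)$ embeds $\mathbb{RP}^2$ in a unit sphere. Any two points of its image lie on a circle of radius $\sqrt3/2$ within the image, so its distortion is at most $D$. Attach it to the last circle of $\Gamma$ by a long segment of the axis that meets its sphere radially. Rotate it so that its tangent plane at the attaching point agrees with the cross-section of the tube around the segment. By (4), the union still has distortion at most $D$. The two limits of Step 3 now give the connected sum with $\mathbb{RP}^2$. This proves (i).

**Step 5: all dimensions.** Let $B$ be the unit ball of $\mathbb R^{n-3}$, a point if $n=3$. Put $H=A_\rho\times B$ and let $\rho\to0$.

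On $\partial A_\rho\times B$, product paths have length at most $(1+o(1))\|x-y\|_*$. Every point of $\partial H$ is at intrinsic distance $O(\rho)$ from this set, which settles far pairs. For near pairs over $\partial B$, flatten $\partial B$ by a chart in the second factor. The model is $\widehat{A_\rho}\times\mathbb R^{n-4}$. Lemma 5.3 gives the required bound, provided that $A_\rho$ is $(1+o(1))$-direct. We then round the right-angled corner of $H$ by Lemma 5.1. If the rounded $H$ is also $(1+o(1))$-direct, a second use of Lemma 5.3 gives $\delta(\widehat H)\le D+o(1)$.

To check directness, note that $A_\rho$ and $H$ are domains in fixed compact parts of $V$ and $V\times\mathbb R^{n-3}$. Each of their points is within intrinsic distance $O(\rho)$ of the boundary. If $|x-y|\ge\sqrt\rho$, take nearest boundary points for $x',y'$. Otherwise, the shortest geodesic of the surrounding manifold has length $(1+o(1))|x-y|$. Either it stays in the domain, or we take its first and last boundary points. ∎

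## 6 Kernels on Closed Manifolds

### 6.1 The Main Theorem

**Theorem 6.1.** *Let $M$ be a closed connected smooth manifold and let $\varepsilon>0$. There is a smooth embedding $\psi:M\to\mathbb R^N$, for some $N$, with*
$$\delta(\psi(M))\le\frac\pi2+\varepsilon .$$

*Proof.* The round circle and Lemma 5.4(i) cover dimensions one and two. Let $n=\dim M\ge3$, and fix $\lambda>1$.

**Step 1: a decomposition.** Choose a self-indexing Morse function with one minimum and one maximum. After adding cancelling pairs, we may assume that it has critical points of indices $1$ and $n-1$. Cutting just above index $1$ and just below index $n-1$ gives
$$M=H_0\cup W\cup H_1,$$
where $H_0$ and $H_1$ are handlebodies. All critical points in $W$ have index between $2$ and $n-2$; there are none if $n=3$.

Rescale and truncate the function to obtain a continuous $f:M\to[0,1]$. It equals $0$ on $H_0$ and $1$ on $H_1$, and it is Morse on $W$ with no critical points on $\partial W$. Write $N_c=W\cap f^{-1}(c)$.

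Embed $H_0$ and $H_1$ by Lemma 5.4(ii). Embed a small ball around each critical point $p\in W$ by coordinates in which $f=f(p)+q$. Translate these pieces so that they are disjoint. By general position, they extend to a smooth embedding
$$E:M\to\mathbb R^4\times\mathbb R^m$$
for large $m$.

There are $\eta>0$ and $c_0>0$ with the following property.

> **(L)** Let $x,y\in N_c$. If $|E(x)-E(y)|\le\eta$, or if $c\notin[c_0,1-c_0]$, then $x$ and $y$ are joined in $N_c$ by a path of $E$-length at most $\lambda^2\|E(x)-E(y)\|_*$. The path either avoids the critical points or is a path of Lemma 5.2 in the interior of a Morse chart.

For close pairs near a critical point, this is Lemma 5.2. For close pairs near a regular point, use a segment in a chart that has $f$ as a coordinate. Its length is $(1+o(1))|E(x)-E(y)|$. Compactness then gives $\eta$. For $c$ near $0$ or $1$, the level $N_c$ is a $C^1$-small perturbation of $\partial H_0$ or $\partial H_1$, so Lemma 5.4(ii) gives $c_0$.

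**Step 2: the map.** Let $K_0>0$ be small. Choose a smooth function $K:[0,1]\to(0,\infty)$ that equals $K_0$ near $0$ and $1$ and is at least $\pi/\eta$ on $[c_0,1-c_0]$. For large $\Lambda$, put
$$Z(x)=K(f(x))\,E(x),\qquad \Psi_\Lambda(x)=e^{\Lambda f(x)}\,\Phi(Z(x)).$$
The norm of $\Psi_\Lambda(x)$ determines $f(x)$, and its direction then determines $E(x)$. Thus $\Psi_\Lambda$ is injective. By (1), it is a smooth embedding on each of $H_0$, $W$ and $H_1$. We will show that
$$\limsup_{\Lambda\to\infty}\delta(\Psi_\Lambda(M))\le\lambda^2D\,\big(1+C\sqrt{K_0}\big). \tag{5}$$
Here and below, $C$ denotes constants independent of $K$ and $\Lambda$. The function $K$ is fixed before $\Lambda\to\infty$.

**Step 3: paths through the apex.** Starting at $x\in W$, follow the negative gradient of $f$ for the metric induced by $E$. At a critical point, continue along a descending trajectory. This path reaches $\partial H_0$.

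Near a critical point $p$, the quantity $|\nabla f|^2$ is at least a positive multiple of $|f-f(p)|$. Elsewhere it is bounded below. Integrating $|df|/|\nabla f|$ shows that a part of the path on which $f$ drops by $\tau$ has $Z$-length $O(\sqrt\tau)$, uniformly in $x$. By (1), the whole path has $\Psi_\Lambda$-length at most
$$e^{\Lambda f(x)}\big(1+O(\sqrt\tau)+O(e^{-\Lambda\tau})\big).$$
Take $\tau=\Lambda^{-1/2}$. Moving within $H_i$ costs at most $CK_0e^{\Lambda i}$, for $i=0,1$. Hence any $x,y\in M$ are joined by a path of $\Psi_\Lambda$-length at most
$$\big(e^{\Lambda f(x)}+e^{\Lambda f(y)}\big)\big(1+CK_0+o(1)\big). \tag{6}$$

**Step 4: proof of (5).** Consider a sequence $\Lambda_j\to\infty$ and points $x_j\ne y_j$ with $f(x_j)\ge f(y_j)$. Divide all lengths and distances by $e^{\Lambda_jf(x_j)}$. After passing to a subsequence,
$$x_j\to x,\qquad y_j\to y,\qquad r_j=e^{\Lambda_j(f(y_j)-f(x_j))}\to r\in[0,1].$$
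We must bound the limiting ratio of intrinsic distance to chord.

If $r=0$, the chord tends to $1$ and (6) suffices. If $r>0$, then $f(x)=f(y)=:c$, and there are three cases.

*Case A: $0<c<1$, and either $x\ne y$ or $r<1$.* The chord tends to $|\Phi(Z(x))-r\Phi(Z(y))|>0$, so additive errors $o(1)$ are harmless.

If (L) applies, let $\zeta$ be its path and let $\ell$ be the $Z$-length of $\zeta$. Otherwise put $\ell=\pi$; in that case $\|Z(x)-Z(y)\|_*\ge K(c)\eta\ge\pi$. Either way,
$$\min\{\ell,\pi\}\le\lambda^2\|Z(x)-Z(y)\|_*.$$
Lemma 4.1 therefore gives
$$P(1,r,\ell)\le\lambda^2D\,|\Phi(Z(x))-r\Phi(Z(y))|. \tag{7}$$
If $\ell\ge\pi$, the left side equals $1+r$, and (6) finishes this case.

Suppose $\ell<\pi$. In the plane, draw the segment between the points with polar coordinates $(1,0)$ and $(r,\ell)$. Let $R(\varphi)$ be its radius at the angle equal to the $Z$-length of $\zeta$ up to time $\varphi$. If $\ell=0$, let $R$ move linearly from $1$ to $r$. In both cases $R$ is positive and has at most two intervals of monotonicity. Define $R_j$ in the same way, with $r_j$ in place of $r$, and put
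$$\sigma_j=f(x_j)-c+\Lambda_j^{-1}\log R_j.$$
Both the supremum norm and the total variation of $\sigma_j$ tend to zero.

Perturb $\zeta$ to a path $\zeta_j$ with $f\circ\zeta_j=c+\sigma_j$. In a Morse chart, use the last part of Lemma 5.2. Otherwise, flow for time $\sigma_j$ along a vector field on which $df=1$. In both cases $\zeta_j\to\zeta$ uniformly, and the excess of the $Z$-speed of $\zeta_j$ over that of $\zeta$ has integral $o(1)$.

The normalized radius of $\Psi_{\Lambda_j}\circ\zeta_j$ is exactly $R_j$. By (1), its length is at most $P(1,r,\ell)+o(1)$. The endpoints of $\zeta_j$ lie on the levels of $x_j$ and $y_j$, and converge to $x$ and $y$. Property (L) joins them to $x_j$ and $y_j$ at cost $o(1)$. Now apply (7).

*Case B: $0<c<1$, $x=y$ and $r=1$.* Put $a_j=f(x_j)-f(y_j)$ and $z_j=E(x_j)-E(y_j)$. Then $Z(x_j)-Z(y_j)=(K(c)+o(1))z_j+O(a_j)$. By (2), the chord is
$$(1+o(1))\sqrt{\Lambda_j^2a_j^2+K(c)^2|z_j|^2}.$$
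In the same way, on paths near $x$ between the two levels, the squared length element is
$$(1+o(1))\big(\Lambda_j^2\,df^2+K(c)^2|dE|^2\big).$$

If $x$ is regular, a segment in a chart with $f$ as a coordinate gives the ratio $1+o(1)$. If $x$ is critical, use the path of Lemma 5.2. By Cauchy–Schwarz, its squared length is at most
$$(1+o(1))\Big(\frac{\pi^2}8\Lambda_j^2a_j^2+K(c)^2\|z_j\|_*^2\Big).$$
The ratio is therefore at most $D+o(1)$.

*Case C: $c\in\{0,1\}$.* Choose a collar of $\partial H_c$ in $W$ with coordinate $|f-c|$, on which $K=K_0$. Let $p$ be the retraction of $H_c$ and this collar onto $H_c$. Where $|f-c|=o(1)$, the error $e=E-E\circ p$ satisfies
$$|e(x')-e(y')|\le o(1)\,|E(p(x'))-E(p(y'))|+C|f(x')-f(y')|.$$
So on this region the maps $(K_0E,\Lambda_j|f-c|)$ and $(K_0E\circ p,\Lambda_j|f-c|)$ give the same distances and lengths, up to a factor $1+o(1)$. The second map identifies the region with an initial part of a scaled copy of $\widehat{H_c}$, whose distortion is at most $\lambda D$.

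Suppose $\Lambda_j|f(x_j)-f(y_j)|\le\sqrt{K_0}$. Then the two points, and a short path between them in this model, lie in a set of diameter at most $C\sqrt{K_0}$. By (2), the ratio is at most $\lambda D(1+C\sqrt{K_0})+o(1)$.

Otherwise the chord is at least $1-r_j\ge\sqrt{K_0}/2$. Move along a collar line to equalize the values of $f$, and then move within that level of $f$. This costs at most $1-r_j+CK_0+o(1)$, so the ratio is at most $1+C\sqrt{K_0}+o(1)$.

This proves (5).

**Step 5: smoothing and finite dimension.** Choose $\lambda$ close to $1$, then $K_0$ small, and then $\Lambda$ large. The crease angles of $\Psi_\Lambda(M)$ along $\partial H_0$ and $\partial H_1$ tend to $\pi/2$, because the inward conormal of $W$ becomes radial. By (5) and Lemma 5.1, we obtain a smooth submanifold $X\subset L^2$, diffeomorphic to $M$, with $\delta(X)\le D+\varepsilon/2$.

The unit secants and unit tangents of $X$ form a compact set. Hence, for any $\tau>0$, some orthogonal projection of finite rank maps all of them to vectors of norm at least $1-\tau$. This projection embeds $X$ smoothly and does not increase lengths. Its image has distortion at most $\delta(X)/(1-\tau)$, which is at most $D+\varepsilon$ for small $\tau$. ∎

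### 6.2 The Optimal Constant and the Gaussian RBF

**Corollary 6.2.** *Every closed manifold satisfies $\Delta(M)\le\pi/2$. If $M$ is not simply connected, then*
$$\Delta(M)=\inf_\psi\delta(\psi(M))=\frac\pi2,$$
*where $\psi$ ranges over smooth embeddings into Euclidean spaces of all dimensions.*

*Proof.* Combine Theorems 3.2 and 6.1. ∎

**Corollary 6.3.** *For every closed manifold $M$ and every $\varepsilon>0$, there are a Riemannian metric $g$ and a distance $d$ such that, for all $\gamma>0$, the kernel $\exp(-\gamma d^2)$ is smooth and positive definite, and*
$$\exp(-\gamma d_g^2)\le\exp(-\gamma d^2)\le\exp\Big(-\frac{\gamma\,d_g^2}{(\pi/2+\varepsilon)^2}\Big).$$
*If $M$ is not simply connected, $\pi/2+\varepsilon$ cannot be replaced by any number below $\pi/2$.*

*Proof.* Take $d(x,y)=|\psi(x)-\psi(y)|$, with $\psi$ from Theorem 6.1, and let $g$ be the induced metric. The last assertion follows from [1, Thm. 6.1] and Theorem 3.2. ∎

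## 7 Conclusion

The factor $\pi/2$ attained by the projection distance on the Grassmann manifold is available, up to any $\varepsilon$, on every closed manifold. It is optimal on every one that is not simply connected, which determines the least distortion of all such manifolds.

The construction chooses the Riemannian metric and gives no useful bound on the ambient dimension. It does not decide when the infimum is attained. For simply connected manifolds it gives only the upper bound, and their exact values, including that of the 2-sphere, are not determined here.
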